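# A Forward Proof of the Invariance Criterion for Approximate (Null-)Controllability of Poisson-Driven Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-dimensional linear system with constant coefficients, a control in the drift and multiplicative Poisson noise. Goreac and Martinez proved that approximate controllability and approximate null-controllability are both equivalent to the absence of a nonzero strictly invariant subspace of $\operatorname{Ker}B^*$. We give a short proof that uses no backward equation, martingale representation, Riccati equation or iteration of subspaces. Sufficiency follows from one linear identity for the state equation in integrated form. We also recover their criterion for continuous switching, under their symmetry and commutation hypothesis, and show that this hypothesis cannot be dropped.

## 1 Introduction

A Markov switch system couples an uncontrolled pure jump process, the mode, with a state $X$ in $\mathbb R^n$ that solves a controlled linear equation. The mode selects the coefficients, and its jumps act on the state as multiplicative noise. With gene expression and commodity prices in view, Goreac and Martinez [7] asked when $X_T$ can be brought arbitrarily close in $L^2$ to zero, or to every square-integrable target.

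Their main equivalence result [7, Criterion 3] concerns the system with constant coefficients
$$dX_t=(AX_t+Bu_t)\,dt+\int_E C(\theta)X_{t-}\,q(dt,d\theta),$$
where $q$ is a compensated Poisson measure of intensity $\nu$ and $C\in L^2(\nu)$. It states that the two controllability properties coincide, and that they hold exactly when $\operatorname{Ker}B^*$ contains no nonzero strictly invariant subspace. Our purpose is to give a simpler proof of this result.

Without noise, the condition is Kalman's. For Brownian noise it is due to Buckdahn, Quincampoix and Tessitore [3]. It was extended to controlled diffusion coefficients in [4] and to jump diffusions in [5]. The proofs of sufficiency that we know all start from the dual backward stochastic differential equation (BSDE).

- In [7], a local viability kernel of the dual equation is studied through penalized Riccati equations and weak compactness. An iteration of subspaces then concludes the proof.
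- Goreac, Grosu and Rotenstein [6] simplify the null-controllability part by reducing the BSDE to ordinary differential equations. They assume finitely many modes and a bounded number of jumps.
- The shortest argument we know is that of Lü and Wang [11, Lemmas 2 and 9], written for Brownian noise, which they allow to be controlled. They solve the BSDE and identify the adjoint of the control-to-state map. They then separate drift and martingale parts to confine the dual solution, by induction, to a decreasing sequence of subspaces.

Our proof of sufficiency needs none of these steps, and it does not use Itô's formula. We let $W$ be the space of directions in which the control can imitate an arbitrary predictable displacement of the state. Substituting one process into the state equation shows that $W^\perp$ is strictly invariant. If $W=\mathbb R^n$, a displacement at time $T$ reaches any target. Apart from well-posedness of the state equation, the only analytic ingredient is the approximation of a step by a ramp.

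The underlying ideas come from deterministic control. Integrated and impulsive inputs are classical in singular control [8]. Adding control directions without changing the closure of the reachable set is the extension technique of geometric control [1, 10]. The property we prove for $W$ is a form of conditioned invariance [2]. The proof of necessity is the feedback argument of [7, Proposition 2], for which we claim no novelty.

Section 2 presents the model and its integrated form. Section 3 gives one necessary and one sufficient condition. Section 4.1 deduces the main result, Criterion 1. Section 4.2 treats the second algebraic equivalence of [7], for continuous switching with symmetric drift matrices commuting with $BB^*$, and gives a counterexample when this hypothesis is removed. No result of [7] is used. Its abstract duality theorem and its one-sided conditions for general switching are not our subject.

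## 2 The Switch Model

### 2.1 The Mode Process

Let $E$ be a Borel subset of a Euclidean space. Let $\gamma$ be a pure jump Markov process on $E$ with bounded jump rate $\lambda$ and post-jump kernel $Q$. We fix an initial mode $\gamma_0$ and a horizon $T>0$, and denote by $(\mathcal F_t)$ the completed natural filtration. If $p$ is the measure counting the jump times and post-jump modes, we set
$$\nu(\gamma,d\theta)=\lambda(\gamma)Q(\gamma,d\theta),\qquad q(dt,d\theta)=p(dt,d\theta)-\nu(\gamma_{t-},d\theta)\,dt .$$

We use three standard facts (see [9, Chapter II] for the last two).

**(F1)** Almost surely there is no jump at time $T$. Hence $\mathcal F_T$ and $\mathcal F_{T-}$ agree up to null sets.

**(F2)** If $g$ is predictable and $\mathbb E\int_0^T\!\int_E|g_s(\theta)|^2\nu(\gamma_s,d\theta)\,ds<\infty$, then $\int_0^t\!\int_E g\,dq$ is a càdlàg martingale with second moment $\mathbb E\int_0^t\!\int_E|g_s(\theta)|^2\nu(\gamma_s,d\theta)\,ds$.

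**(F3)** Let $dX=a\,dt+\int_E g\,dq$ and $dY=b\,dt+\int_E h\,dq$, with deterministic initial values and square-integrable coefficients. Then
$$\mathbb E\langle X_T,Y_T\rangle=\langle X_0,Y_0\rangle+\mathbb E\int_0^T\Big[\langle a_t,Y_t\rangle+\langle X_t,b_t\rangle+\int_E\langle g_t(\theta),h_t(\theta)\rangle\,\nu(\gamma_t,d\theta)\Big]dt .$$

### 2.2 The Linear System and Its Integrated Form

The state $X^{x,u}$ solves
$$dX_t=\big[A(\gamma_t)X_t+Bu_t\big]dt+\int_E C(\gamma_{t-},\theta)X_{t-}\,q(dt,d\theta),\qquad X_0=x\in\mathbb R^n. \tag{1}$$
Here $B\in\mathbb R^{n\times d}$, and $A$ and $C$ are Borel maps into $\mathbb R^{n\times n}$ with
$$\sup_\gamma|A(\gamma)|<\infty,\qquad \sup_\gamma\int_E|C(\gamma,\theta)|^2\,\nu(\gamma,d\theta)<\infty .$$
A control $u$ is admissible if it is progressively measurable, $\mathbb R^d$-valued, and $\mathbb E\int_0^T|u_t|^2dt<\infty$. The algebraic conditions of [7] allow $B$ to be multiplied by a continuous adapted scalar process that is bounded together with its inverse. Such a factor can be absorbed into $u$, so we omit it.

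We say that the coefficients are *constant* if $A$, $C$ and $\nu$ do not depend on the current mode. We then write $A$, $C(\theta)$ and $\nu(d\theta)$.

**Definition 1.** System (1) is *approximately controllable* if $\inf_u\mathbb E|X^{x,u}_T-\xi|^2=0$ for all $x\in\mathbb R^n$ and all $\xi\in L^2(\mathcal F_T;\mathbb R^n)$. It is *approximately null-controllable* if this holds for all $x$ and $\xi=0$.

Let $\mathcal H^k$ be the Hilbert space of predictable $\mathbb R^k$-valued processes on $(0,T]$ with finite norm
$$\|L\|^2=\mathbb E\int_0^T|L_t|^2dt+\mathbb E|L_T|^2 .$$
This is the $L^2$ space of the finite measure $\mathbb P\otimes(dt+\delta_T)$ on the predictable $\sigma$-field. A càdlàg adapted process with no jump at $T$ agrees almost everywhere with its left limit, which is predictable, and we identify the two.

Write $(Jf)_t=\int_0^tf_s\,ds$. For $X\in\mathcal H^n$, set
$$(SX)_t=\int_0^tA(\gamma_s)X_s\,ds+\int_0^t\!\!\int_E C(\gamma_{s-},\theta)X_s\,q(ds,d\theta).$$
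Equation (1) then reads $X-SX=x+J(Bu)$. The first lemma is the usual Picard argument for its well-posedness.

**Lemma 1.** *The operator $I-S$ is bounded on $\mathcal H^n$ and has a bounded inverse.*

*Proof.* By the Cauchy–Schwarz inequality and (F2), there is a constant $c$ such that $\mathbb E|(SX)_t|^2\le c\int_0^t\mathbb E|X_s|^2ds$ for all $t\le T$. Iterating gives $\|S^k\|^2\le(T+1)c^kT^{k-1}/(k-1)!$ for $k\geq1$. So $\sum_{k\ge0}S^k$ converges in operator norm. ∎

Thus $\Lambda L:=\big((I-S)^{-1}L\big)_T$ defines a bounded linear map from $\mathcal H^n$ to $L^2(\mathcal F_T;\mathbb R^n)$. It gives the terminal state produced by the integrated input $L$. By definition,
$$X^{x,u}_T=\Lambda\big(x+J(Bu)\big),\qquad\text{and}\qquad \Lambda(X-SX)=X_T\quad\text{for all }X\in\mathcal H^n. \tag{2}$$

**Lemma 2.** *The subspace $\{Jf: f\in\mathcal H^1,\ f_T=0\}$ is dense in $\mathcal H^1$.*

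*Proof.* The sets $G\times(s,T]$, with $0\le s<T$ and $G\in\mathcal F_s$, form a $\pi$-system that contains $\Omega\times(0,T]$ and generates the predictable $\sigma$-field. Their indicators therefore span a dense subspace of $\mathcal H^1$. For $0<h<T-s$, take $f=h^{-1}1_{G\times(s,s+h]}$. Then $f_T=0$ and $\|Jf-1_{G\times(s,T]}\|^2\le h$. ∎

## 3 Invariance Conditions

**Definition 2.** Suppose that the coefficients are constant. For $\phi\in L^2(\nu;\mathbb R^n)$, put $\mathcal C^*\phi=\int_EC^*(\theta)\phi(\theta)\,\nu(d\theta)$. A subspace $V\subset\mathbb R^n$ is *strictly invariant* if
$$A^*V\subset V+\mathcal C^*L^2(\nu;V).$$

This is the $(A^*;\mathcal C^*\Pi_V)$-invariance of [7], where $\Pi_V$ is the orthogonal projection onto $V$. A sum of strictly invariant subspaces is strictly invariant, so $\operatorname{Ker}B^*$ contains a largest one.

### 3.1 A Necessary Condition

**Proposition 1.** *Let $V$ be a subspace of $\operatorname{Ker}B^*$. Let $F(\gamma,\theta):V\to V$ be a Borel family of linear maps with $\sup_\gamma\int_E|F(\gamma,\theta)|^2\nu(\gamma,d\theta)<\infty$. Suppose that, for every $\gamma$,*
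$$G(\gamma):=A^*(\gamma)+\int_EC^*(\gamma,\theta)F(\gamma,\theta)\,\nu(\gamma,d\theta)$$
*maps $V$ into $V$. If (1) is approximately null-controllable, then $V=\{0\}$.*

*Proof.* Let $y\in V$. Lemma 1, applied in $V$ with $(-G,F)$ in place of $(A,C)$, gives a square-integrable $V$-valued solution of
$$dY_t=-G(\gamma_t)Y_t\,dt+\int_EF(\gamma_{t-},\theta)Y_{t-}\,q(dt,d\theta),\qquad Y_0=y .$$
Apply (F3) to $X^{y,u}$ and $Y$. The terms containing $X^{y,u}$ under the time integral cancel by the definition of $G$. Since $B^*Y=0$, we obtain
$$\mathbb E\langle X_T^{y,u},Y_T\rangle=|y|^2+\mathbb E\int_0^T\langle u_t,B^*Y_t\rangle\,dt=|y|^2 .$$
The process $Y$ does not depend on $u$. Choosing controls for which $X_T^{y,u}\to0$ in $L^2$ gives $y=0$. ∎

### 3.2 A Sufficient Condition

Let $\mathcal R$ be the closure in $L^2(\mathcal F_T;\mathbb R^n)$ of the linear space $\{X_T^{0,u}:u\text{ admissible}\}$. Define the subspace
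$$W=\{w\in\mathbb R^n:\ \Lambda(mw)\in\mathcal R\ \text{ for all }m\in\mathcal H^1\}.$$
Expanding in a basis of $W$, we see that
$$\Lambda L\in\mathcal R\quad\text{for every $W$-valued }L\in\mathcal H^n. \tag{3}$$
Since $\Lambda$ is continuous and $\mathcal R$ is closed, Lemma 2 shows that
$$w\in W\quad\text{whenever}\quad\Lambda\big((Jf)w\big)\in\mathcal R\ \text{ for all }f\in\mathcal H^1\text{ with }f_T=0. \tag{4}$$

**Proposition 2.**

(i) *$\operatorname{Im}B\subset W$.*

(ii) *If $W=\mathbb R^n$, then (1) is approximately controllable.*

(iii) *Suppose that the coefficients are constant. If $w\in W$ and $C(\theta)w\in W$ for $\nu$-almost every $\theta$, then $Aw\in W$.*

*Proof.* (i) For $v\in\mathbb R^d$ and $f\in\mathcal H^1$, we have $\Lambda((Jf)Bv)=X_T^{0,fv}\in\mathcal R$. Apply (4).

(ii) Let $x\in\mathbb R^n$ and $\xi\in L^2(\mathcal F_T;\mathbb R^n)$. By (F1), the process $X_t=\xi1_{\{t=T\}}$ belongs to $\mathcal H^n$, and $SX=0$. By (2) and (3),
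$$\xi-X_T^{x,0}=\Lambda(X-x)\in\mathcal R .$$
Since $X_T^{x,u}=X_T^{x,0}+X_T^{0,u}$, the target $\xi$ can be approached from $x$.

(iii) Let $f\in\mathcal H^1$ with $f_T=0$. For $X=fw$, the identity $\Lambda(X-SX)=X_T=0$ reads
$$\Lambda\big((Jf)\,Aw\big)=\Lambda\Big(fw-\int_0^{\cdot}\!\!\int_E f_s\,C(\theta)w\;q(ds,d\theta)\Big).$$
The process in parentheses on the right is $W$-valued, so the right side lies in $\mathcal R$ by (3). By (4), $Aw\in W$. ∎

The last identity has a simple meaning. To hold the state at $f_tw$, one must displace it, cancel the noise and cancel the drift. Together these three inputs have no effect at time $T$. The control can imitate the first two, so it can also imitate the third.

## 4 Equivalence Criteria and a Counterexample

### 4.1 Constant Coefficients

**Criterion 1** (Goreac and Martinez [7, Criterion 3]). *Suppose that the coefficients are constant. For every $T>0$ and every initial mode, the following are equivalent:*

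(a) *system (1) is approximately controllable;*

(b) *system (1) is approximately null-controllable;*

(c) *the largest strictly invariant subspace of $\operatorname{Ker}B^*$ is $\{0\}$.*

*Proof.* Clearly (a) implies (b).

Assume (b), and let $V\subset\operatorname{Ker}B^*$ be strictly invariant. For each vector $y_i$ of a basis of $V$, choose $\phi_i\in L^2(\nu;V)$ with $A^*y_i+\mathcal C^*\phi_i\in V$. Proposition 1, with $F(\theta)y_i=\phi_i(\theta)$, gives $V=\{0\}$. This proves (c).

Assume (c), and put $V=W^\perp$. By Proposition 2(i), $V\subset\operatorname{Ker}B^*$. Let $w$ be orthogonal to $V+\mathcal C^*L^2(\nu;V)$. Then $w\in W$, and the choice $\phi(\theta)=\Pi_VC(\theta)w$ gives
$$0=\langle w,\mathcal C^*\phi\rangle=\int_E|\Pi_VC(\theta)w|^2\,\nu(d\theta).$$
Hence $C(\theta)w\in W$ for $\nu$-almost every $\theta$. By Proposition 2(iii), $Aw\in W$, which means that $w$ is orthogonal to $A^*V$. Taking orthogonal complements in $\mathbb R^n$ yields $A^*V\subset V+\mathcal C^*L^2(\nu;V)$. By (c), $V=\{0\}$, and Proposition 2(ii) gives (a). ∎

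**Remark 1.** The proof uses the noise only through (F1)–(F3), and the equality of $\sigma$-fields in (F1) serves only to make the target $\mathcal F_{T-}$-measurable. Criterion 1 therefore holds for a Poisson measure with $\sigma$-finite intensity $\nu$ relative to any filtration, provided $C\in L^2(\nu)$ and the targets are $\mathcal F_{T-}$-measurable. The same proof applies when $\nu$ is counting measure on a finite set and $q(dt,\{j\})$ is the differential of the $j$-th component of a Brownian motion. This gives the criterion of [3].

### 4.2 Continuous Switching

We now take $C=0$ and let $A$ depend on the mode. The proof of [7, Criterion 4] is given under the following hypothesis, introduced just after the statement of that criterion:
$$A(\gamma)=A^*(\gamma)\quad\text{and}\quad A(\gamma)BB^*=BB^*A(\gamma)\qquad\text{for all }\gamma\in E. \tag{H}$$

**Criterion 2** (cf. [7, Criterion 4]). *Suppose that $C=0$ and that (H) holds. For every $T>0$ and every initial mode, the following are equivalent:*

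(a) *system (1) is approximately controllable;*

(b) *system (1) is approximately null-controllable;*

(c) *for every $\gamma\in E$, the largest $A^*(\gamma)$-invariant subspace of $\operatorname{Ker}B^*$ is $\{0\}$;*

(d) *$B$ has rank $n$.*

*Proof.* By (H), the space $\operatorname{Ker}B^*=\operatorname{Ker}BB^*$ is itself invariant under every $A^*(\gamma)$. Thus (c) and (d) are equivalent. Proposition 1, with $V=\operatorname{Ker}B^*$ and $F=0$, shows that (b) implies (d). Proposition 2(i) and (ii) show that (d) implies (a). Finally, (a) implies (b). ∎

Hypothesis (H) does not appear in the displayed statement of [7, Criterion 4]. Without it, however, (c) does not imply (b). The following example uses the drift matrices of [7, Example 3], with the jumps of the state removed.

**Example 1.** Let $E=\{0,1\}$, $\lambda=1$, $Q(\gamma,\cdot)=\delta_{1-\gamma}$ and $\gamma_0=0$. The number $N_t$ of jumps up to time $t$ is a standard Poisson process. Take $n=3$, $d=1$, $C=0$ and
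$$B=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad A(0)=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad A(1)=\begin{pmatrix}0&0&0\\0&0&1\\1&0&0\end{pmatrix}.$$
In each mode, the vectors $B$, $A(\gamma)B$ and $A(\gamma)^2B$ form a basis of $\mathbb R^3$, so (c) holds.

For any admissible control, write $X^{(i)}$ for the coordinates of the state and put
$$M_t=e^t\big(X^{(3)}_t1_{\{\gamma_t=0\}}-X^{(2)}_t1_{\{\gamma_t=1\}}\big).$$
In mode $0$ we have $\dot X^{(3)}=X^{(2)}$, and in mode $1$ we have $\dot X^{(2)}=X^{(3)}$. Computing the derivative of $M$ between jumps, and its increments at jumps, gives
$$dM_t=(-1)^{\gamma_{t-}}e^t\big(X_t^{(2)}+X_t^{(3)}\big)\,(dt-dN_t).$$
By (F2), $M$ is a martingale, so $\mathbb E M_T=x^{(3)}$. Since $|M_T|\le e^T|X_T|$, every admissible control satisfies
$$\mathbb E|X_T^{x,u}|^2\ge e^{-2T}|x^{(3)}|^2 .$$
The system is therefore not approximately null-controllable.

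## 5 Conclusions and Perspectives

For constant coefficients, the strict invariance condition can be read directly from the integrated state equation. Its sufficiency rests on Lemma 2 and on the identity in Proposition 2(iii). The same argument reaches zero and arbitrary targets, which explains why the two controllability notions coincide here.

The proof gives no bound on the cost of the controls, and it says nothing about exact null-controllability, which is obtained in [11] for Brownian noise. For mode-dependent coefficients, the two approximate notions can differ [6, Example 9]. A forward treatment of that case would presumably replace $W$ by one subspace for each mode.

## References

1. A. A. Agrachev and A. V. Sarychev, On reduction of a smooth system linear in the control, *Math. USSR-Sb.* 58 (1987), 15–30.
2. G. Basile and G. Marro, Controlled and conditioned invariant subspaces in linear system theory, *J. Optim. Theory Appl.* 3 (1969), 306–315.
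3. R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications* (G. Da Prato and L. Tubaro, eds.), Chapman & Hall, 2006.
4. D. Goreac, A Kalman-type condition for stochastic approximate controllability, *C. R. Math. Acad. Sci. Paris* 346 (2008), 183–188.
5. D. Goreac, A note on the controllability of jump diffusions with linear coefficients, *IMA J. Math. Control Inform.* 29 (2012), 427–435.
6. D. Goreac, A. C. Grosu and E.-P. Rotenstein, Approximate and approximate null-controllability of a class of piecewise linear Markov switch systems, *Systems Control Lett.* 96 (2016); arXiv:1602.00920.
7. D. Goreac and M. Martinez, Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes, *Math. Control Signals Systems* 27 (2015), 551–578; arXiv:1507.00554.
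8. M. L. J. Hautus and L. M. Silverman, System structure and singular control, *Linear Algebra Appl.* 50 (1983), 369–402.
9. N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, North-Holland, 1981.
10. V. Jurdjevic and I. Kupka, Polynomial control systems, *Math. Ann.* 272 (1985), 361–368.
11. Q. Lü and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975, 2026.
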